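\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\pf}{\par\smallskip\noindent Proof\ \ }
\newcommand{\step}[1]{\par\smallskip{\it #1}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\begin{document}

\begin{center}
{\bf\Large Uncomputable Margins in Linear Robust Stabilization\\[3pt]
of Multivariable Interval Control Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} We study the stabilization of continuous-time interval
plants by one linear time-invariant state feedback controller of
unrestricted order. With only two uncertain rows, the set of nominal
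parameters for which a controller exists can be any effectively open
subset of a cube. For such plants, no algorithm distinguishes those that
tolerate one-sided intervals of every width from those that do not
tolerate width one. If one further coefficient is given a symmetric
tolerance, the best achievable tolerance can be any positive lower
semicomputable number. The same holds for the optimal radius in
$\mu$-synthesis with repeated real parameters. In particular, a single
plant with rational data can have an optimal margin that is not a
computable number.
\end{quote}

\section{Introduction}

A controller is robust when it stabilizes every plant compatible with the
tolerances of the model. In robust analysis the controller is given. In
robust synthesis one asks whether a suitable controller exists, and how
large the tolerances may be.

The analysis of interval systems goes back to Kharitonov \cite{khar} and
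to the Box Theorem of Chapellat and Bhattacharyya \cite{chap}. Kokame and
Mori \cite{koka} treated interval polynomial matrices. For the $n\times n$
closed-loop model $B(s)A(s)+D(s)C(s)$, with an interval plant $(B,D)$ and a
fixed controller $(A,C)$, Kamal and Dahleh \cite{kama} found a testing set
of dimension $2n$. Wang, Wang and Yu \cite{wwy} lowered the dimension to
$n$, one parameter for each row.

Exact synthesis is known in special cases. Tannenbaum \cite{tann} computed
the optimal gain margin of a scalar plant. Rantzer and Megretski
\cite{rant} gave a convex parametrization of all robust controllers under
rank-one uncertainty, which includes the case of one uncertain row. Qiu
\cite{qiu} gave a decision procedure for nondegenerate segments of coprime
factors, and Ji, Wang and Yu \cite{ji} determined the stabilizability
threshold of the Belgian chocolate problem.

On the negative side, the analysis of interval matrices is NP-hard
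\cite{nemi}, and static output feedback stabilization is complete for the
existential theory of the reals \cite{liu}. Both problems are nevertheless
decidable. Blondel and Gevers \cite{bg} showed that simultaneous
stabilizability of three plants has no criterion made of finitely many
rational operations and sign tests. This excludes a type of formula, but
not an algorithm. Algorithmic undecidability is known for other classes of
systems, such as switched systems and constrained predictive control
\cite{bt,lof}.

In this paper we determine which stabilizability regions and optimal
margins can occur for multivariable interval plants. Time is continuous,
and controllers are linear, time-invariant and of any finite order.
\begin{itemize}
\item Let the plant depend affinely, with rational coefficients, on a
known parameter $\theta\in[0,1]^d$. The sets of $\theta$ for which a robust
controller exists are exactly the effectively open sets. Two uncertain
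rows suffice, with independent intervals and the whole state measured
(Theorem 1).
\item For plants of one fixed size with two uncertain rows, no algorithm
distinguishes an optimal one-sided tolerance of at most $1$ from an
infinite one (Theorem 2).
\item For plants with rational data, the positive finite optimal margins of
a single coefficient are exactly the positive lower semicomputable numbers
(Theorem 3). So are the positive finite optimal radii in $\mu$-synthesis
with repeated real parameters (Theorem 4).
\end{itemize}
The obstruction therefore concerns numerical approximation as well as
exact decision. It appears as soon as one row is added to the convex case
of \cite{rant}.

\section{Preliminaries}

\head{Definition 2.1} An interval plant is a family
$\dot\chi=F\chi+Gu$ in which the entries of $F$ and $G$ range independently
over compact intervals, possibly single points. It is {\it stabilizable}
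if one controller
\[
\dot\chi_c=A_c\chi_c+B_c\chi,\qquad u=C_c\chi_c+D_c\chi
\]
of some finite order makes the closed-loop matrix Hurwitz for every member
of the family.

\medskip
Write the transfer matrix of a minimal controller as a right coprime
fraction $-A(s)C(s)^{-1}$. Up to a constant, the closed-loop characteristic
polynomial is the determinant of
\begin{equation}\label{model}
{\cal M}(s)=B(s)A(s)+D(s)C(s),\qquad B(s)=G,\quad D(s)=sI-F .
\end{equation}
Our plants will have fewer inputs than states. After zero columns are
added to $G$, they are instances of the square model of \cite{kama,wwy}.
For a matrix $F_0$, a matrix $N$ of zeros and ones, and $r>0$, put
\[
{\cal F}_r=\{F_0-\Delta:\ 0\le\Delta_{ij}\le rN_{ij}\}.
\]

\head{Definition 2.2} A set $U\subseteq[0,1]^d$ is {\it effectively open}
if it is the intersection of the cube with the union of a recursively
enumerable family of open balls with rational centres and radii. A real
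number is {\it lower semicomputable} if the set of rationals below it is
recursively enumerable. It is {\it computable} if an algorithm approximates
it to any requested accuracy.

\medskip
We use two classical theorems. By the theorem of Davis, Putnam, Robinson
and Matiyasevich \cite{mati}, every recursively enumerable subset of $\Z^a$
has the form $\{x:\ P(x,y)=0\mbox{ for some }y\in\Z^b\}$ with $P$ an integer
polynomial. By Tarski's theorem \cite{tars}, first-order statements about
polynomial inequalities over $\R$ with rational coefficients are decidable.
With the Routh--Hurwitz criterion, the latter decides stabilizability by a
controller of any prescribed order.

\head{Definition 2.3} Let $\Cp$ be the open right half plane and $\D$ the
open unit disc. A holomorphic function on either domain is {\it real} if it
is real at real points. A real function on $\Cp$ with nonnegative real part
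is {\it positive real} (PR). The ring of proper stable real rational
functions is denoted by ${\cal S}$, and a {\it unit} is an invertible element
of ${\cal S}$. The class of real holomorphic functions $W$ on $\D$ with
$0<|W|\le1$ and $W(0)>0$ is denoted by ${\cal W}$.

\medskip
Let $\Gamma$ be a monic real polynomial of degree $m$ with all zeros in $\D$.
For a real holomorphic $W$ on $\D$, we write $\langle W\rangle\in\R^m$ for
the coefficient vector of the polynomial of degree less than $m$ that is
congruent to $W$ modulo $\Gamma$. By Cauchy's estimates,
$|\langle W\rangle|$ is at most a constant times the maximum of $|W|$ on
any fixed closed disc in $\D$ that contains the zeros of $\Gamma$ in its
interior.

For the Herglotz representation and for Blaschke products we refer to
\cite{garn}. When the frequencies $\pm\omega$ are combined and
$t=1/(1+\omega^2)$, the Herglotz representation of a PR function becomes
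\begin{equation}\label{herg}
\phi(s)=\int_{[0,1]}K(s,t)\,d\nu(t),\qquad K(s,t)=\frac{s}{1+t(s^2-1)},
\end{equation}
where $\nu$ is a positive measure of total mass $\phi(1)$. Below, $c$
denotes a positive constant that may change from one occurrence to the
next.

\head{Lemma 1} For each compact ${\cal K}\subset\Cp$ there is $c$ such that
every PR function $\phi$ satisfies, on ${\cal K}$,
\[
\phi(1)/c\le|\phi(s)|\le c\,\phi(1),\qquad
|\phi(s)-s\phi(1)|\le c\,\bigl(2\phi(1)-\phi(2)\bigr).
\]
In particular $\phi(2)\le2\phi(1)$.

\pf The kernel $K$ is continuous and has positive real part on
${\cal K}\times[0,1]$. This gives the first estimate. The second follows
from
\[
s\phi(1)-\phi(s)=(s^2-1)\int tK(s,t)\,d\nu,\qquad
2\phi(1)-\phi(2)=\int\frac{6t}{1+3t}\,d\nu\ge\frac32\int t\,d\nu .
\]
\eop

\section{Main Results}

The analysis problem for (\ref{model}) has the following solution, which we
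recall for comparison.

\head{Proposition 1 \cite{wwy}} Let $A,C$ be fixed, let $B,D$ be interval
polynomial matrices, and suppose that $\det{\cal M}$ has constant degree.
To verify stability of the family, it suffices to test the members in which
each row of $[B\ \ D]$ has one entry on a Kharitonov edge and all other
entries at Kharitonov vertices.

\medskip
With two uncertain rows, a given controller is thus checked on a set of
dimension at most two. We will show that the existence of a controller can
still encode any recursively enumerable condition.

The source of the integers is simple. Suppose that $e^{-h}$, with $h$ PR,
has at $s=2$ the square of its value at $s=1$. By Lemma 1 it is a delay
$e^{-Ts}$. If it is also real at $1+\sqrt{-1}$, then $T\in\pi\Z$, and $T$ is
minus its logarithmic derivative. Lemma 2 extends this observation to
several integers and to strict inequalities. The use of the sine function,
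together with a derivative bound, to pass from real to integer unknowns goes
back to Richardson \cite{rich}. Lemmas 3--5 then make an interval plant
impose these inequalities on its controller.

\head{Lemma 2} Let $U\subseteq[0,1]^d$ be effectively open. There are a
monic $\Gamma\in\Q[\zeta]$, with all zeros in $\D$ and $\Gamma(0)=0$, and
finitely many polynomials $\Psi_i$ with rational coefficients, such that for
$\theta\in[0,1]^d$ the system
\begin{equation}\label{psi}
\Psi_i(\theta,\langle W\rangle)>0\quad\mbox{for all } i
\end{equation}
has the following properties.\\
(a) If it has a solution $W\in{\cal W}$, then $\theta\in U$.\\
(b) If $\theta\in U$, it has a sequence of solutions in ${\cal W}$ that tends
to zero locally uniformly.

\pf Write the balls defining $U$ as $|a_0\theta-a_1|^2<a_2$, where
$(a_0,a_1,a_2)$ runs through a recursively enumerable subset of
$\Z\times\Z^d\times\Z$. Let $P(a_0,a_1,a_2,y)$ be an integer polynomial that
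defines this subset. Collect its arguments in a vector $n$ of length $q$,
and put $E(\theta,n)=a_2-|a_0\theta-a_1|^2-(a_2^2+1)P^2$. At integer points
with $P\ne0$ we have $E<0$. Hence
\begin{equation}\label{E}
\theta\in U\iff E(\theta,n)>0\ \mbox{ for some } n\in\Z^q .
\end{equation}

Put $l=q+2$ and fix distinct rationals $t_1,\dots,t_l\in(0,1)$. Let ${\cal L}$
be the real span of the functions $K(\cdot,t_j)$, which are independent
because their poles differ. The only constant in ${\cal L}$ is zero. We can
therefore choose points $\sigma_1,\dots,\sigma_l\in\Cp\cap\Q(\sqrt{-1})$ and
positive rationals $\tau_1,\dots,\tau_l$ such that
\[
g\mapsto\im g(\sigma)=(\im g(\sigma_j))_j,\qquad
g\mapsto g'(\tau)=(g'(\tau_j))_j
\]
are isomorphisms from ${\cal L}$ onto $\R^l$. Both have rational matrices, so
there is a rational matrix $T$ with $\im g(\sigma)=Tg'(\tau)$ for all
$g\in{\cal L}$. Let $\omega(t)=\prod_j(t-t_j)$. By partial fractions there
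are integers $m_0>0$ and $m_2,\dots,m_{2l+2}$ with
\begin{equation}\label{pfrac}
\sum_{i=2}^{2l+2}m_iK(i,t)=
\frac{m_0\,\omega(t)^2}{\prod_{i=2}^{2l+2}\bigl(1+t(i^2-1)\bigr)} .
\end{equation}

Given $W\in{\cal W}$, write $\widetilde W(s)=W\bigl(\frac{s-1}{s+1}\bigr)
=e^{-h(s)}$, where $h$ is PR with measure $\nu$ as in (\ref{herg}). Define
\[
a=Th'(\tau),\qquad \Pi=\prod_{i=2}^{2l+2}\widetilde W(i)^{-m_i},\qquad
\varepsilon=\frac{\Pi-1}{\widetilde W(1)}
+\sum_{j=1}^l\frac{(\im\widetilde W(\sigma_j))^2}{|\widetilde W(\sigma_j)|^2}.
\]
By (\ref{pfrac}), $\int\omega^2d\nu\le c\log\Pi\le c(\Pi-1)$. The mass of
$\nu$ is $h(1)\le1/\widetilde W(1)$. Replace $K(s,t)$ in (\ref{herg}) by its
Lagrange interpolant in $t$ at $t_1,\dots,t_l$. This gives $g\in{\cal L}$
with
\[
|h(\sigma)-g(\sigma)|+|h'(\tau)-g'(\tau)|\le c\int|\omega|\,d\nu
\le c\left(\frac{\Pi-1}{\widetilde W(1)}\right)^{1/2},
\]
by the Cauchy--Schwarz inequality. Hence
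$|a-\im h(\sigma)|\le c\sqrt\varepsilon$. The sum in the definition of
$\varepsilon$ equals $\sum_j\sin^2\im h(\sigma_j)$. It follows that
\begin{equation}\label{lat}
{\rm dist}(a,\pi\Z^l)\le c\sqrt\varepsilon ,
\end{equation}
with $c$ independent of $W$.

Let $a^*$ be the primitive integer vector that is a positive multiple of
$\im\sum_jK(\sigma,t_j)$. Choose an integer matrix $Z$ that maps $\Z^l$ onto
$\Z^{q+1}$ and satisfies $Za^*=0$. Write $Za=(z_0,\dots,z_q)$ and
$n=(z_1,\dots,z_q)/z_0$. Fix an integer $\kappa\ge\max(1,\deg E)$ and a large
rational $c_1$, and impose
\begin{equation}\label{sys}
3<z_0<4,\qquad E(\theta,n)>0,\qquad
c_1(1+|n|^2)^{\kappa}\varepsilon<\min\{1,E(\theta,n)^2\}.
\end{equation}

Suppose that (\ref{sys}) holds. By (\ref{lat}), $Za$ is within
$c\sqrt\varepsilon$ of a point of $\pi\Z^{q+1}$. If $c_1$ is large, the
condition $3<z_0<4$ forces this point to be $\pi(1,n^*)$ with $n^*\in\Z^q$.
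The identity $n_i-n_i^*=n_i(1-z_0/\pi)+(z_i/\pi-n_i^*)$ gives
$|n-n^*|\le c(1+|n|)\sqrt\varepsilon\le1$. Therefore
\[
|E(\theta,n^*)-E(\theta,n)|\le c(1+|n|)^{\kappa}\sqrt\varepsilon<E(\theta,n),
\]
for a choice of $c_1$ independent of $W$ and $\theta$. By (\ref{E}),
$\theta\in U$.

Conversely, let $E(\theta,n^*)>0$ with $n^*\in\Z^q$, and choose
$a^\circ\in\Z^l$ with $Za^\circ=(1,n^*)$. For a positive integer $i$, let
$h\in{\cal L}$ satisfy $\im h(\sigma)=\pi(a^\circ+ia^*)$. As $i\to\infty$,
all coefficients of $h$ in the basis $K(\cdot,t_j)$ tend to $+\infty$. So for
large $i$ the corresponding $W$ belongs to ${\cal W}$, and it tends to zero
locally uniformly. For these functions $\Pi=1$, $\varepsilon=0$ and
$Za=\pi(1,n^*)$, so (\ref{sys}) holds.

Finally, let $\Gamma$ have a double zero at each of the distinct images of
$1,\dots,2l+2$, $\tau_j$, $\sigma_j$ and $\bar\sigma_j$ under
$s\mapsto(s-1)/(s+1)$. Since $h'=-\widetilde W'/\widetilde W$, the system
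(\ref{sys}) consists of strict rational inequalities in
$(\theta,\langle W\rangle)$ with rational coefficients. Their denominators do
not vanish when $W\in{\cal W}$ and $z_0\ne0$. Replacing each inequality
$P_1/P_2>0$ by $P_1P_2>0$ gives (\ref{psi}).
\eop

We next describe plants with two uncertain rows in a convenient form. A
{\it signal} $x$ is a linear form over ${\cal S}$ in two symbols $v_1,v_2$ and
finitely many inputs $u_1,u_2,\dots$, identified with its row of
coefficients. Let $Q$ be a matrix function with two columns and one row for
each input. The {\it value} of $x$ is
\[
(x^{(1)},x^{(2)})=x\begin{pmatrix}I_2\\ Q\end{pmatrix},
\qquad\mbox{and we put}\quad \{x,y\}=x^{(1)}y^{(2)}-x^{(2)}y^{(1)} .
\]
Let ${\cal X}_1,{\cal X}_2$ be finite lists of signals, each marked
{\it rigid} or {\it passive}. A {\it weight} of a listed signal $x$ is a
function
\[
q_x(s)=\lambda_{x0}/s+\lambda_{x1}+\lambda_{x2}s,\qquad
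\lambda_{x0},\lambda_{x1},\lambda_{x2}\in[0,r],
\]
where $\lambda_{x0}=\lambda_{x2}=0$ if $x$ is passive. For each choice of
weights put $\Sigma_i=\sum_{x\in{\cal X}_i}q_xx$ and
\begin{equation}\label{p}
p=\det\begin{pmatrix}e+\Sigma_1^{(1)}&\Sigma_1^{(2)}\\
\Sigma_2^{(1)}&e+\Sigma_2^{(2)}\end{pmatrix}
=e^2+e\,\Sigma_1^{(1)}+e\,\Sigma_2^{(2)}+\{\Sigma_1,\Sigma_2\},
\qquad e(s)=\frac{(s+1)^4}{s}.
\end{equation}

\head{Lemma 3} The lists determine an interval plant $({\cal F}_r,G)$ in
which $F_0$ is Hurwitz, $N$ has at most two nonzero rows, and $v_1,v_2$ are
state variables. It has the following properties.\\
(a) If it is stabilizable, there is a real holomorphic $Q$ on $\Cp$ for which
no determinant $p$ has a zero in $\Cp$.\\
(b) If $Q$ has entries in ${\cal S}$ and no $p/e^2$ has a zero with
$\re s\ge0$, then the controller $u=Q(s)v$ stabilizes it.\\
The matrices $F_0,N,G$ do not depend on $r$, and are rational if the signals
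have rational coefficients. If a signal is a constant combination of the
inputs, its coefficients form a row of $G$ and occur nowhere else.

\pf For each listed $x$, take a stable realization of $x$ driven by $(v,u)$.
Follow it by three states $\chi_x,\dot\chi_x,\ddot\chi_x$ for which
$(d/dt+1)^3\chi_x$ is the output of that realization. Add the equations
\[
\dot v_i=-v_i-\sum_{x\in{\cal X}_i}
(\lambda_{x0}\chi_x+\lambda_{x1}\dot\chi_x+\lambda_{x2}\ddot\chi_x),
\qquad i=1,2 .
\]
Each $\lambda$ occupies its own entry in one of these two rows. When all
$\lambda$ vanish, the plant is a cascade of stable systems.

Take any controller that stabilizes this nominal plant. The closed-loop
matrix is ${\cal A}_0-J\Lambda$, where ${\cal A}_0$ is Hurwitz, the two columns
of $J$ select $v_1,v_2$, and $\Lambda$ contains the parameters. The matrix
$(sI-{\cal A}_0)^{-1}J$ is the nominal response to a disturbance $w$ added to
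the equations for $v$. In that response $v=w/(s+1)$, so $u=Q(s)v$ for a real
rational $Q$ without poles in $\re s\ge0$. Also
$\chi_x=(s+1)^{-4}(x^{(1)},x^{(2)})w$. Consequently
\[
\frac{\det(sI-{\cal A}_0+J\Lambda)}{\det(sI-{\cal A}_0)}
=\det\bigl(I_2+\Lambda(sI-{\cal A}_0)^{-1}J\bigr)=\frac{p}{e^2}.
\]
This proves (a). For (b), a stable realization of $u=Q(s)v$ leaves the
nominal loop a stable cascade, and the same identity applies.
\eop

We now define the lists. Fix $U$, take $\Gamma$ and $\Psi_i$ from Lemma 2, and
put
\[
m=\deg\Gamma,\qquad k=m+d,\qquad s_j=j+1\ \ (0\le j\le k),\qquad
b(s)=\prod_{j=0}^k\frac{s-s_j}{s+s_j}.
\]
The function $b$ is a proper map of degree $k+1$ from $\Cp$ onto $\D$. Choose
$\ell_0,\dots,\ell_k\in{\cal S}$, with rational coefficients, such that
$\ell_j$ equals $1$ at $s_j$ and $0$ at the other $s_i$. Introduce variables
$\xi=(\xi_1,\dots,\xi_k)$ and set $\xi_0=1$. Choose a rational $\delta>0$, with
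$m\delta<1/2$, so small that
\[
Y_\xi=1+\sum_{j=1}^k(1/\xi_j-1)\ell_j
\]
has real part at least $1/2$ on $\re s\ge0$ whenever $\xi\in[1-2\delta,1]^k$.
The variables encode a polynomial and a parameter vector:
\[
V_\xi(\zeta)=\sum_{j=1}^m(\xi_j-1+\delta)\zeta^{j-1},\qquad
\Theta_i(\xi)=(1-\xi_{m+i})/\delta\quad(1\le i\le d).
\]
Let $a(\xi)$ be the determinant of multiplication by $1-V_\xi^2$ on
$\R[\zeta]/(\Gamma)$. It is the product of the values of $1-V_\xi^2$ at the
zeros of $\Gamma$, so $a(\xi)\ge(3/4)^m$ if $|V_\xi|\le1/2$ on $\D$. By
Cramer's rule there is $\Phi\in\Q[\xi,\zeta]$ with $(1-V_\xi^2)\Phi\equiv a$
modulo $\Gamma$. The polynomials $X_\pm=(1\pm V_\xi)^2\Phi$ then satisfy
\begin{equation}\label{X}
(1\mp V_\xi)X_\pm\equiv a\,(1\pm V_\xi)\pmod\Gamma .
\end{equation}
Let ${\cal R}\subset\Q[\xi]$ consist of the polynomials
\[
R_0=X_+(\xi,0)-X_-(\xi,0),\qquad
\delta^2-(\xi_j-1+\delta)^2\ \ (1\le j\le m),\qquad
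\Psi_i\bigl(\Theta(\xi),\langle V_\xi^{k+1}\rangle\bigr).
\]
Let $n_0$ exceed the degrees in $\xi$ of $X_\pm$ and of all $R^5$ with
$R\in{\cal R}$.

For each monomial $P$ in $\xi$ of degree at most $n_0$, including $P=1$,
introduce an input $x[P]$. Extend this notation linearly, and to polynomials
in $(\xi,\zeta)$ by $x[\zeta^iP]=b^i\,x[P]$. Let $M$ be a positive integer, to be
fixed later. In the following signals, each $*$ stands for a new input:
\begin{equation}\label{sig}
\begin{aligned}
y[P]&=\sum_{j=0}^k\ell_j\,x[\xi_jP]+b\cdot * &&
(P\mbox{ a monomial of degree}<n_0),\\
x_\pm&=x[X_\pm]+\Gamma(b)\cdot *,\\
t_R&=x[R^5]-M(v_1+v_2)+\tfrac{s-1}{s+1}\cdot * && (R\in{\cal R}),\\
t_0&=16(v_1+v_2)+\tfrac{s-1}{s+1}\cdot * .
\end{aligned}
\end{equation}
Extend $y[P]$ linearly and put $f=x_+-x_-$. Given $\theta^-,\theta^+\in\R^d$,
the lists are as follows. Here $P$ runs through the monomials for which the
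signal is defined.
\[
\begin{array}{c|c|l}
 &\mbox{rigid}&\mbox{passive}\\ \hline
{\cal X}_1&x[P]&x[1-P],\ \ x_+,\ \ x_-,\ \ t_0,\ \ t_R,\ \
x[\Theta_i-\theta_i^-],\ \ x[\theta_i^+-\Theta_i]\\
{\cal X}_2&y[P]&y[1-P],\ \ f
\end{array}
\]

\head{Lemma 4} If $M$ is sufficiently large, the following holds for all
$\theta^-\le\theta^+$ in $[0,1]^d$. Let $r=1$, and suppose that for some real
holomorphic $Q$ on $\Cp$ no determinant $p$ has a zero in $\Cp$. Then $U$
contains a point $\theta$ with $\theta^-\le\theta\le\theta^+$.

\pf Choose $r_0<1$ larger than the moduli of the zeros of $\Gamma$. The set
${\cal K}=\{s:|b(s)|\le r_0\}$ is a compact subset of $\Cp$. Its interior
contains all zeros of $\Gamma(b)$, among them $s_0=1$, $s_1=2,\dots,s_k$. All
estimates below are uniform on ${\cal K}$. The constants in $O(\cdot)$ do not
depend on $M$, $Q$ or $\theta^\pm$, and $\asymp$ means $O(\cdot)$ in both
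directions.

If $p$ and $\tilde p$ differ only in the weights of one list, their convex
combinations are again determinants (\ref{p}). As in the classical segment
condition \cite{ghos}, it follows that
\begin{equation}\label{cut}
p/\tilde p\ \mbox{ omits }(-\infty,0],\mbox{ so its principal square root
is PR.}
\end{equation}
Every $p$ is reached from $e^2$ by two such changes. Lemma 1 gives
\begin{equation}\label{har}
p(1)>0,\qquad |p(s)|\asymp p(1).
\end{equation}
Giving zero weights to one list shows that (\ref{cut}) and (\ref{har}) also
hold for the functions $e+\Sigma_1^{(1)}$, and for the functions
$e+\Sigma_2^{(2)}$. Note that $e(1)=16$.

\step{Step 1: the gain is large.} At $s=1$ we have $y[P]=x[P]$. Let $(L,L')$
be the common value of $x[1]$ and $y[1]$ there. Positivity in (\ref{har})
gives, for monomials $P$ and for $R\in{\cal R}$,
\begin{equation}\label{pos}
-16<x[P]^{(1)}(1)<L+16,\quad -16<y[P]^{(2)}(1)<L'+16,\quad
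x[R^5]^{(1)}(1)>M-16 .
\end{equation}
Hence $L\ge M/c$ for large $M$. Give weight $1$ to $t_0$ and $y[1]$, and
weight $0$ to all other signals. Then $p(1)=32(16+L')-16L>0$. So $L'$ is also
large, and $L=O(L')$. By (\ref{har}) and (\ref{pos}), for monomials $P\ne1$,
\[
x[P]^{(1)}=O(L),\qquad |x[1]^{(1)}|\asymp|x[1+P]^{(1)}|\asymp L .
\]
The same estimates hold for $y[\cdot]^{(2)}$, with $L'$ in place of $L$.

\step{Step 2: rigid signals have almost constant ratios.} For a monomial
$P\ne1$, the functions
\[
\phi_1=\left(\frac{e+s\,x[1+P]^{(1)}}{e+x[1]^{(1)}/s}\right)^{1/2},\qquad
\phi_2=\left(\frac{e+s\,x[1]^{(1)}}{e+x[1+P]^{(1)}/s}\right)^{1/2}
\]
are PR by (\ref{cut}). By Step 1, $|\phi_i|\asymp1$ and
$(\phi_1\phi_2)^2=s^4(1+O(1/L))$. The two numbers $\phi_i(2)/(2\phi_i(1))$
lie in $(0,1]$ and have product $1+O(1/L)$, so each is $1+O(1/L)$. Lemma 1
now gives $\phi_1(s)=s\phi_1(1)+O(1/L)$. We square this relation and repeat
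the argument for the second list. The result is
\[
\frac{x[P]^{(1)}}{x[1]^{(1)}}=\alpha_P+O(1/L),\qquad
\frac{y[P]^{(2)}}{y[1]^{(2)}}=\alpha'_P+O(1/L),
\]
with real constants $\alpha_P,\alpha_P'$. By (\ref{pos}) they can be taken in
$[0,1]$. We put $\alpha_1=\alpha_1'=1$.

\step{Step 3: the two rows multiply these constants.} Let $P,P'$ be
monomials. Give weight $1$ to one signal $x\in\{x[P],x[1-P]\}$ and one signal
$y\in\{y[P'],y[1-P']\}$, and weight $0$ to the rest. Since $p(1)>0$,
(\ref{p}) gives $\{x,y\}(1)\ge-cL'$. The sum of these four brackets is
$\{x[1],y[1]\}(1)=0$, so each of them is $O(L')$. Thus $p(1)=O(L')$. By
(\ref{har}) and (\ref{p}), throughout ${\cal K}$,
\begin{equation}\label{br}
\{x[P],y[P']\}=O(L').
\end{equation}
At $s=s_j$ we have $y[1]=x[\xi_j]$ and $y[P]=x[\xi_jP]$. At this point,
therefore,
\[
\{x[\xi_j],y[P]\}=x[\xi_j]^{(1)}y[P]^{(2)}-y[1]^{(2)}x[\xi_jP]^{(1)} .
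\]
Dividing by $x[1]^{(1)}y[1]^{(2)}$, whose modulus is $\asymp LL'$, we get
$\alpha_{\xi_jP}=\alpha_{\xi_j}\alpha_P'+O(1/L)$. The case $j=0$ says that
$\alpha_P'=\alpha_P+O(1/L)$. Put
$\eta=(\alpha_{\xi_1},\dots,\alpha_{\xi_k})\in[0,1]^k$. Induction on the degree
gives
\begin{equation}\label{mom}
x[P]^{(1)}=\bigl(P(\eta)+O(1/L)\bigr)x[1]^{(1)},\qquad
y[P]^{(2)}=\bigl(P(\eta)+O(1/L)\bigr)y[1]^{(2)} .
\end{equation}
By linearity, this holds for all polynomials $P$ with bounded coefficients
for which the signals are defined.

Put $R_*=\min_{R\in{\cal R}}R(\eta)$. By (\ref{pos}) and (\ref{mom}),
$LR_*^5\ge M/2$ for large $M$. In particular $0<R_*=O(1)$, and
\begin{equation}\label{eps}
\varepsilon:=(LR_*)^{-1/4}\le(2/M)^{1/4}R_*,\qquad
1/L=R_*\varepsilon^4=O(\varepsilon).
\end{equation}
Since $R_*>0$, the polynomial $V=V_\eta$ satisfies $|V|\le1/2$ on $\D$.
Positivity at $s=1$ for the signals $x[\Theta_i-\theta_i^-]$ and
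$x[\theta_i^+-\Theta_i]$ gives a point $\theta$ with
\begin{equation}\label{th}
\theta^-\le\theta\le\theta^+,\qquad \theta=\Theta(\eta)+O(\varepsilon).
\end{equation}

\step{Step 4: a bounded function.} On $\Cp$ define
\[
\phi=\left(\frac{e+x_+^{(1)}}{e+x_-^{(1)}}\right)^{1/2},\qquad
w_1=\frac{\phi-1}{\phi+1}=\frac{f^{(1)}}{(e+x_-^{(1)})(\phi+1)^2}.
\]
By (\ref{cut}), $w_1$ is real and holomorphic, and $|w_1|<1$. It has the same
zeros as $f^{(1)}$, with multiplicities.

Write $g\approx\tilde g$ if, at each zero of $\Gamma(b)$, the Taylor
coefficients of $g-\tilde g$ of order less than the multiplicity of that zero
are $O(\varepsilon)$. The term $\Gamma(b)\cdot*$ in (\ref{sig}) does not affect
these coefficients. By (\ref{mom}), Cauchy's estimates and (\ref{X}),
\[
\frac{e+x_\pm^{(1)}}{x[1]^{(1)}}\approx X_\pm(\eta,b)\approx
a(\eta)\,\frac{1\pm V(b)}{1\mp V(b)} .
\]
Here $a(\eta)\asymp1$. The last fraction takes values in a fixed compact
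subset of $\Cp$, and the Taylor coefficients in question are bounded. So
$\approx$ is preserved when we take the quotient of the two relations, its
principal square root, and then the map $\phi\mapsto(\phi-1)/(\phi+1)$. Hence
$w_1\approx V(b)$.

\step{Step 5: removal of the zeros.} For $i,j\in\{0,1\}$, let $p_{ij}$ be the
determinant with weight $i$ on $x[1]$, weight $j$ on $f$, and all other
weights zero. Then
\[
\psi:=\frac{p_{11}}{p_{10}}\cdot\frac{p_{00}}{p_{01}}
=\frac{p_{11}}{(e+x[1]^{(1)})(e+f^{(2)})}
=1-\frac{x[1]^{(2)}f^{(1)}}{(e+x[1]^{(1)})(e+f^{(2)})}.
\]
At $s=1$ we have $f=x[R_0]=y[R_0]$, because $b(1)=\Gamma(0)=0$. For large $M$,
(\ref{mom}) and (\ref{eps}) give $f^{(1)}(1)>0$ and
$L'R_*/2\le f^{(2)}(1)=O(L')$. By (\ref{br}), $p_{11}(1)=O(L')$. Therefore
$\psi(1)=O(1/(LR_*))=O(\varepsilon^4)$.

By (\ref{cut}), both $p_{11}/p_{10}$ and $p_{00}/p_{01}$ omit $(-\infty,0]$.
The product $\psi_1$ of their principal fourth roots has positive real part,
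so the last two factors in $\psi-1=(\psi_1-1)(\psi_1+1)(\psi_1^2+1)$ have no
zeros. Thus $\psi_2=(1-\psi_1)/(1+\psi_1)$ is bounded by $1$, vanishes at
every zero of $w_1$ to at least the same order, and satisfies
$\psi_2(1)=1-O(\varepsilon)$.

It follows that the zeros of $w_1$ have a Blaschke product $b_0$ in $\Cp$, and
that $|b_0|\ge|\psi_2|$. Normalize it by $b_0(1)>0$. It is then real, because
its zero set is symmetric. The function $1-b_0$ is PR and is $O(\varepsilon)$
at $s=1$, so by Lemma 1 it is $O(\varepsilon)$ on ${\cal K}$. The quotient
$w=w_1/b_0$ is real, and $0<|w|\le1$ on $\Cp$. It is positive at $1$, and hence
on the positive real axis. Since $w-w_1=w(1-b_0)=O(\varepsilon)$, we still have
$w\approx V(b)$.

\step{Step 6: return to the disc.} For $g$ holomorphic on $\Cp$, define
$({\cal N}g)(\zeta)=\prod_{b(s)=\zeta}g(s)$, where the $k+1$ solutions are
counted with multiplicity. This function is holomorphic on $\D$, as is every
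symmetric polynomial in these $k+1$ values. The function $W={\cal N}w$ belongs
to ${\cal W}$.

By Hermite interpolation there is a polynomial $g$, of fixed degree and with
coefficients $O(\varepsilon)$, such that $w-g=V(b)+\Gamma(b)g_1$ with $g_1$
holomorphic on $\Cp$. Then
\[
{\cal N}(w-g)(\zeta)=\prod_{b(s)=\zeta}\bigl(V(\zeta)+\Gamma(\zeta)g_1(s)\bigr)
\equiv V(\zeta)^{k+1}\pmod\Gamma .
\]
Also $W-{\cal N}(w-g)=O(\varepsilon)$ for $|\zeta|\le r_0$. Hence
$\langle W\rangle=\langle V^{k+1}\rangle+O(\varepsilon)$. Polynomials are
Lipschitz on bounded sets, so (\ref{th}) and (\ref{eps}) give
\[
\Psi_i(\theta,\langle W\rangle)\ge R_*-c\varepsilon\ge
R_*\bigl(1-c(2/M)^{1/4}\bigr)>0
\]
for all $i$, once $M$ is large. By Lemma 2(a), $\theta\in U$.
\eop

\head{Lemma 5} Let $M,r>0$ and $\theta\in U$. There is a matrix $Q$ over
${\cal S}$ such that $p/e^2$ has no zero with $\re s\ge0$, for all weights and
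all $\theta^\pm\in[-1,1]^d$ with $\theta^-\le\theta\le\theta^+$.

\pf By Lemma 2(b), the system (\ref{psi}) has a solution $W\in{\cal W}$ whose
root $W_1=W^{1/(k+1)}\in{\cal W}$ satisfies
$\langle W_1\rangle\in(-\delta,\delta)^m$. Take a Taylor polynomial of high
degree of $tW_1(t\zeta)$, with $t<1$ close to $1$. This is a real polynomial
$H$ with
\[
0<|H|<1\mbox{ on }\overline{\D},\qquad H(0)>0,\qquad
\langle H\rangle\in(-\delta,\delta)^m,\qquad
\Psi_i(\theta,\langle H^{k+1}\rangle)>0 .
\]
Define $\eta\in[1-2\delta,1]^k$ by $V_\eta\equiv H$ modulo $\Gamma$ and
$\Theta(\eta)=\theta$. Put $\eta_0=1$ and
\[
w=H(b),\qquad \hat x_\pm=a(\eta)\frac{1\pm w}{1\mp w},\qquad
\hat f=\hat x_+-\hat x_-=\frac{4a(\eta)w}{1-w^2}.
\]
The functions $\hat x_\pm\in{\cal S}$ are PR, and $\hat f$ is a unit. By
(\ref{X}), $\hat f(s_j)=R_0(\eta)>0$ for every $j$. Thus $R(\eta)>0$ for all
$R\in{\cal R}$, and
\[
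\kappa=\frac{\hat f}{R_0(\eta)\,Y_\eta}
\]
is a unit with $\kappa(s_j)=\eta_j$ for $0\le j\le k$.

Put $\gamma=M/\min_{R\in{\cal R}}R(\eta)^5$ and
$g(s)=\gamma(1+s)^2/(1+\tau s)^2$, where $0<\tau\le1$. Then $g(1)\ge\gamma$.
We choose $Q$ so that each listed signal $x$ has the value
$g\,\hat x\,(1,1/\kappa)$, where $\hat x_\pm$ and $\hat f$ are as above and
\[
\widehat{x[P]}=P(\eta),\qquad \widehat{y[P]}=\kappa P(\eta),\qquad
\hat t_R=R(\eta)^5-\frac{M}{g(1)},\qquad \hat t_0=\frac{16}{g(1)} .
\]
This prescribes the rows of $Q$ that belong to the inputs $x[P]$. Each other
row is found by solving one equation of (\ref{sig}) for $*$. The divisors $b$,
$\Gamma(b)$ and $(s-1)/(s+1)$ have no zeros on the imaginary axis or at
infinity. Their zeros in $\Cp$ cancel: for $y[P]$ because
$\kappa(s_j)=\eta_j$, for $x_\pm$ by (\ref{X}) and $V_\eta\equiv H$, and for
$t_R,t_0$ because $\kappa(1)=1$. So $Q$ has entries in ${\cal S}$. It does not
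depend on $\theta^\pm$.

All values are multiples of one row, so the bracket in (\ref{p}) vanishes.
Hence $p=e^2+egZ$, where
\[
Z=\sum_{x\in{\cal X}_1}q_x\hat x+\sum_{y\in{\cal X}_2}q_y\hat y/\kappa
=\mu_0/s+\mu_1+\mu_2s+\mu_3\hat x_++\mu_4\hat x_-+\mu_5Y_\eta .
\]
The constants $\mu_i$ lie in an interval $[0,c]$ that is independent of $\tau$,
of the weights and of $\theta^\pm$. It remains to show that, for small $\tau$
and all $\mu\in[0,c]^6$, the function
\begin{equation}\label{fin}
(1+\tau s)^2\frac{p}{e^2}=(1+\tau s)^2+\frac{\gamma sZ}{(1+s)^2}
\end{equation}
has no zero with $\re s\ge0$.

For large $|s|$, the right side is $(1+\tau s)^2+\gamma\mu_2+O(1/|s|)$,
uniformly in $\tau$ and $\mu$. The sum of the first two terms has modulus at
least $1$, since both of its factors $1+\tau s\pm\sqrt{-\gamma\mu_2}$ have real
part at least $1$. This excludes zeros with $|s|\ge\Omega$, for some $\Omega$
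independent of $\tau$ and $\mu$. On the half disc $|s|\le\Omega$, $\re s\ge0$,
the function (\ref{fin}) converges uniformly, as $\tau\to0$, to
\[
\frac{s}{(1+s)^2}\left(s+2+\frac1s+\gamma Z\right).
\]
For $s\ne0$ the last factor has real part at least $2$. At $s=0$ the whole
expression equals $1+\gamma\mu_0$. By compactness in $(s,\mu)$ the limit is
bounded away from zero, so every sufficiently small $\tau$ works.
\eop

We can now state the main result.

\head{Theorem 1} Let $U\subseteq[0,1]^d$ be effectively open. There are a
rational Hurwitz matrix $F_0$, a matrix $N$ of zeros and ones with two nonzero
rows, and rational matrices $G_0,\dots,G_d$ with the following properties,
where $G(\theta)=G_0+\sum_i\theta_iG_i$.\\
1) If $\theta\in U$, then $({\cal F}_r,G(\theta))$ is stabilizable for every
$r>0$.\\
2) If $\theta\in[0,1]^d\setminus U$, then $({\cal F}_r,G(\theta))$ is not
stabilizable for any $r\ge1$.\\
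Conversely, suppose that the endpoints of an interval plant are affine
functions of $\theta\in[0,1]^d$ with rational coefficients. Then the set of
$\theta$ for which the plant is stabilizable is effectively open.

\pf Fix $M$ as in Lemma 4, put $\theta^-=\theta^+=\theta$, and take the plant
of Lemma 3. The parameter $\theta$ occurs only in signals that are constant
combinations of the inputs. It therefore enters only $G$, and does so
affinely. Lemmas 5 and 3(b) give 1). Lemmas 3(a) and 4 give 2) for $r=1$, and
${\cal F}_1\subseteq{\cal F}_r$ for $r\ge1$.

For the converse, an interval plant is compact, so its closed-loop stability
persists under small changes of $\theta$ and of the controller. The set in
question is therefore the union, within the cube, of those rational balls on
which a single rational controller works. Tarski's theorem decides this
property for each ball and each controller, so these balls can be enumerated.
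\eop

\head{Remark 1} For the plants of Theorem 1, the testing set of Proposition 1
has dimension at most two. A testing set of small dimension thus places no
restriction on the stabilizability region.

\head{Remark 2} The controllers in part 1) are stable and use only the two
states $v_1,v_2$. Part 2) excludes all controllers of Definition 2.1. Indeed,
Lemma 4 uses neither the rationality of $Q$ nor its behaviour on the imaginary
axis.

\section{Applications}

The optimal one-sided tolerance of $(F_0,N,G)$ is
\[
r^*=\sup\{r>0:\ ({\cal F}_r,G)\mbox{ is stabilizable}\}.
\]
It is positive when $F_0$ is Hurwitz. Let ${\cal H}\subset\{1,2,\dots\}$ be the
halting set, which is recursively enumerable and undecidable.

\head{Theorem 2} There are fixed rational matrices $F_0,N,G_0,G_1$, where $F_0$
is Hurwitz and $N$ has two nonzero rows, such that for $G=G_0+G_1/j$ and
$j=1,2,\dots$,
\[
r^*=\infty\ \mbox{ if } j\in{\cal H},\qquad 0<r^*\le1\ \mbox{ if }
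j\notin{\cal H}.
\]
Consequently, for these plants:\\
1) no algorithm decides whether $({\cal F}_1,G)$ is stabilizable;\\
2) no algorithm approximates $1/r^*$ within an additive error of $1/3$, or
within any fixed factor;\\
3) no computable function of $j$ bounds the least order of a controller that
stabilizes $({\cal F}_1,G)$, in all cases where one exists.

\pf Let $U$ be the part of $[0,1]$ covered by the open intervals with centre
$1/j$ and radius $1/(2j(j+1))$, for $j\in{\cal H}$. This set is effectively
open, and it contains $1/j$ exactly when $j\in{\cal H}$. Theorem 1 gives the
stated values of $r^*$. An algorithm as in 1) or 2) would decide ${\cal H}$. So
would a bound as in 3), by Tarski's theorem.
\eop

Theorem 2 concerns a sequence of plants. The next result concerns a single
plant. Given an interval plant and one of its exactly known entries $g_0$,
replace that entry by $[g_0-\rho,g_0+\rho]$ and keep the other intervals fixed.
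The {\it optimal margin} of the entry is the supremum of the $\rho\ge0$ for
which the resulting plant is stabilizable.

\head{Theorem 3} A number $\beta\in(0,\infty)$ is the optimal margin of an entry
of an interval plant with rational endpoints if and only if $\beta$ is lower
semicomputable. The plant can be chosen with two uncertain rows in $F$, with
$G$ exactly known, and with the distinguished entry in $G$. If $\beta$ is not
computable, the least controller order that achieves a margin greater than
$\beta-2^{-j}$ is not bounded by any computable function of $j$.

\pf By Tarski's theorem, applied to each controller order in turn, the
rational $\rho$ for which the plant is stabilizable can be enumerated. So every
optimal margin is lower semicomputable.

Conversely, let $\beta$ be lower semicomputable. Multiplying a column of $G$ by a
positive rational preserves stabilizability and rescales the margins in that
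column. We may therefore assume that $\beta<1$. Apply the construction of
Section 3 to the effectively open set $U=[0,\beta)$, with $r=1$, $\theta^+=1$,
and $M$ as in Lemma 4. The parameter $\theta^-$ occurs in exactly one entry of
$G$, and that entry has the form $g_0-\theta^-$. Let $\theta^-$ range over
$[-\rho,\rho]$. If $\rho<\beta$, Lemma 5 with $\theta=\rho$ and Lemma 3(b) give
one controller for the whole family. If $\rho\ge\beta$, the family contains the
interval plant with $\theta^-=\beta$. Since $[\beta,1]$ does not meet $U$, that
plant is not stabilizable, by Lemmas 3(a) and 4. So the optimal margin is
$\beta$.

Finally, Tarski's theorem and bisection compute, to any accuracy, the best
margin achievable with controllers of order at most a given integer. A
computable bound on the order would therefore make $\beta$ computable.
\eop

In real $\mu$-synthesis \cite{doyl,ftd}, a linear plant is in feedback with
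${\rm diag}(\delta_1I_{k_1},\dots,\delta_nI_{k_n})$, where the $\delta_i$ are real.
The {\it optimal radius} is the supremum of the $\rho$ for which one proper
finite-order controller makes the loop well posed and stable whenever
$\max_i|\delta_i|\le\rho$. It is the reciprocal of the infimum, over nominally
stabilizing controllers, of the peak value of $\mu$. Here all parameters are
scaled together and symmetrically.

\head{Theorem 4} A number $\beta\in(0,\infty)$ is the optimal radius of a real
$\mu$-synthesis problem with rational state-space data if and only if $\beta$ is
lower semicomputable. State feedback problems with all $k_i\le4$ suffice.

\pf Necessity follows from Tarski's theorem as before. For sufficiency, take
the plant of Theorem 3 and a rational $c_0\in(0,\beta)$. Write the distinguished
entry as $g_0+\delta_1$. Replace each interval parameter $\lambda\in[0,1]$ of $F$
by $\varphi(\delta_i)^2$, with its own variable $\delta_i$, where
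\[
\varphi(t)=\frac{2c_0t}{c_0^2+t^2}
=\frac{2t}{c_0}\begin{pmatrix}1&0\end{pmatrix}
\left(I_2-\frac{t}{c_0}\begin{pmatrix}0&1\\-1&0\end{pmatrix}\right)^{-1}
\begin{pmatrix}1\\0\end{pmatrix}.
\]
Two copies of this realization in series give a linear fractional
representation of $\varphi(\delta_i)^2$ in $\delta_iI_4$. It is well posed for all
real $\delta_i$, and state feedback creates no further algebraic loop. The image
of $[-\rho,\rho]$ under $\varphi^2$ is contained in $[0,1]$, and equals $[0,1]$ when
$\rho\ge c_0$. By the proof of Theorem 3, the family of radius $\rho$ is
stabilizable exactly when $\rho<\beta$.
\eop

\section{Example}

Following Specker \cite{spec}, consider
\[
\beta=\sum_{j\in{\cal H}}4^{-j}.
\]
Enumerating ${\cal H}$ gives rationals that increase to $\beta$, so $\beta$ is lower
semicomputable. Its digits in base four are $0$ and $1$. Two such expansions
that first differ in the $j$-th place differ by at least $\frac23\,4^{-j}$. An
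algorithm that approximated $\beta$ to any accuracy would therefore decide
${\cal H}$.

By Theorem 3, there is an interval plant with rational endpoints in which one
input coefficient can be given the tolerance $\pm\rho$ exactly when $\rho<\beta$. A
designer can optimize over controllers of order $1,2,3,\dots$ in turn, and can
verify each controller with Proposition 1. The margins obtained converge to
$\beta$. Yet no algorithm produces valid upper bounds that converge to $\beta$,
since together with the lower bounds they would compute it. In particular, no
effectively generated hierarchy of linear matrix inequality relaxations gives
upper bounds that converge to the optimal margin of this plant.

\section{Conclusions}

We have characterized the stabilizability regions of rational affine families
of interval plants, the optimal margins of a single coefficient, and the
optimal radii of real $\mu$-synthesis with repeated parameters. In each case the
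only restriction is the one that comes from enumerating controllers. Two
uncertain rows already make stabilizability undecidable and the optimal
one-sided tolerance inapproximable.

The plants constructed here are large, and we have not estimated their size.
The proofs do not settle whether stabilizability with one uncertain row is
decidable. Nor do they settle whether the optimal margin is computable when all
intervals are independent and are scaled together about their centres. They do
not cover complex uncertainty, discrete time, or nonlinear and time-varying
controllers.

\end{document}
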